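\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\rch}{\mathrm{rch}}

\title{A Short Proof that Density-Based Mapper\\ Approximates the Reeb Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ruscitti and McInnes that density-based Mapper lies within bottleneck distance $r+2\omega(\delta)$ of the Reeb graph. Each sample marks out a connected patch in each of the two graphs. The union of the products of corresponding patches projects onto both graphs with connected fibres, and the classical stability theorem, applied once to this union, gives the bound. The proof needs no zigzag modules, no cosheaves and no reconstruction theorem for Rips complexes.

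The argument improves the bound to $r+\omega(3\delta/4)$ and removes several hypotheses. We also show that the overlap hypothesis, as originally printed, admits a boundary case in which the conclusion is false, and we exclude that case.
\end{abstract}

\section{Introduction}

Many datasets can be modelled as a finite sample $\XX_n$ from an unknown space $X\subset\RR^D$, together with the values of a function $f:X\to\RR$, such as a timestamp. \emph{Mapper} \citep{singh} summarises such data by dividing the sample into overlapping slices, clustering each slice, and recording which clusters meet. One reason to trust the resulting graph is that it approximates the Reeb graph $R_f(X)$. For a sufficiently dense sample, \citet[Theorem 2.7]{cmo} bound the bottleneck distance between the two graphs by $r+2\omega(\delta)$. Here $r$ is the width of the slices, $\delta$ is the clustering scale and $\omega$ is the modulus of continuity of $f$.

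\citet{rm} allow the width of a slice to change from place to place with the density of the data. Their main theorem, at the end of their Section 4.5, is the same bound for this \emph{density-based Mapper}. In this article we prove it by comparing the two graphs directly. A sample $p$ determines a patch $R_p$ of the Reeb graph, the image of a small ball about $p$. It also determines a patch $\M_p$ of the Mapper graph $\M$, a neighbourhood of the clusters containing $p$. The space
\[
  Z=\bigcup_{p\in\XX_n}R_p\times \M_p
\]
projects onto each graph with connected fibres, so the persistence diagram of each graph can be read from a function on $Z$. These two functions are close, because both are close to $f(p)$ on $R_p\times\M_p$.

We know of two earlier routes to bounds of this kind. The proofs of \citet{cmo} and \citet{rm} first approximate $R_f(X)$ by the Reeb graph of a Rips complex. They compare that graph with the Mapper of the complex using the zigzag structure theory of \citet{co}, and then identify the Mapper of the complex with the Mapper of the sample. The second route, which is closer to ours, is due to \citet{pcc}. They interleave the Reeb cosheaf of $X$ with that of a proximity graph, and the latter with that of a Mapper graph built from intervals. They then use the fact that bottleneck distance is at most twice interleaving distance, which requires the stability theory of block decomposable modules \citep{bl,bjerkevik} or the separate argument in their Appendix C. Their results allow sparser samples than ours and, since they cluster the edges as well as the samples, smaller overlaps. Our proof needs no intermediate approximation of $X$ and no conversion from interleaving distance. Beyond the existence of Reeb graphs and persistence diagrams, it uses only textbook topology and the stability theorem for two functions on one finite complex.

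Several of our tools are borrowed. Comparing Reeb graphs through a space that maps onto both with connected fibres is the idea behind the universal distance of \citet{blm}, and \citet{bbf} construct such spaces inside the product of the two graphs. The part of a persistence diagram that survives in the Reeb graph was identified by \citet[Theorem 2.8]{co}, using the Mayer--Vietoris pyramid of \citet{cdm}. Thus Propositions \ref{p:h0} and \ref{p:common} are known in substance, and we include direct proofs. The connectedness of small balls in a set of positive reach is also known \citep[see][]{federer,blw}, and covers of $X$ by balls about the samples are used by \citet{pcc}. Our contribution is the pairing of patches in Sections \ref{s:patch}--\ref{s:main}.

Section \ref{s:covers} fixes the definition of the Mapper graph and the meaning of the overlap hypothesis. Section \ref{s:proof} contains the proof. Section \ref{s:examples} shows by example that our reading of the overlap hypothesis is needed, and that the coefficient of $r$ is optimal.

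\section{Mapper Graphs of Kerneled Covers}\label{s:covers}

Throughout, $X\subset\RR^D$ is compact and nonempty, $\XX_n\subset X$ is finite, $\delta>0$, and $f:X\to\RR$ is of Morse type, with modulus of continuity
\[
  \omega(t)=\sup\{|f(x)-f(x')| : x,x'\in X,\ \|x-x'\|\le t\}.
\]
The quotient map $\pi:X\to R_f(X)$ collapses each connected component of each level set to a point. We use the Morse-type assumption only through the standard fact that $R_f(X)$ is then a finite graph, whose edges can be parametrised so that the induced function is linear on each \citep[\S2.4]{co}. We call the induced function $f$ as well. Graphs may have parallel edges.

Two samples $p,q$, possibly equal, are \emph{neighbours} if $\|p-q\|\le\delta$. A set of samples is \emph{$\delta$-connected} if it is nonempty and any two of its members are linked by a chain of neighbours within the set.

\begin{definition}[Resolution, Mapper graph]\label{d:mapper}
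Let $\cV=\{V_1,\dots,V_N\}$ be a family of subsets of $X$. Its \emph{resolution} is
\[
  r=\max_i\ \sup_{x,x'\in V_i}|f(x)-f(x')|.
\]
The single-linkage \emph{clusters} of $V_i$ are the maximal $\delta$-connected subsets of $V_i\cap\XX_n$. The \emph{Mapper graph} $\M$ has a vertex for each cluster of each $V_i$, and two vertices are adjacent when their clusters share a sample. The function $\bar f:\M\to\RR$ is linear on edges and takes the value $\frac12(\inf_{V_i}f+\sup_{V_i}f)$ at each cluster of $V_i$.
\end{definition}

Density-based Mapper starts from a \emph{gomic} $\cU$. This is a minimal cover of $[\min f(\XX_n),\max f(\XX_n)]$ by open intervals $U_i=(a_i,a_i')$, which we order so that $a_i<a_{i+1}<a_i'<a_{i+1}'$. Given a kernel $K$, a density $\rho$ and a threshold $\epsilon$, the \emph{kerneled cover} consists of the sets $V_i=\{x : K(x,m_i,\rho(x))>\epsilon\}$, where $m_i$ is the midpoint of $U_i$. The kernel is required to have \emph{sufficient width}: it exceeds $\epsilon$ whenever $|f(x)-m_i|$ is less than half the length of the longest interval. All we need from this is that
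\begin{equation}\label{e:width}
  f^{-1}(U_i)\subset V_i .
\end{equation}

Let $\lambda=\min_i(a_i'-a_{i+1})$ be the length of the shortest overlap. In \citet{cmo} and \citet{rm} this length is written $gr$, an overlap fraction times the length of an interval of $\cU$. We use a separate letter because $r$ also denotes the resolution of $\cV$.

\begin{definition}[Overlap hypothesis]\label{d:overlap}
The \emph{overlap hypothesis} holds if all neighbours $p,q$ satisfy $|f(p)-f(q)|\le\lambda$, and $f(p),f(q)$ are never the two endpoints of an overlap $U_i\cap U_{i+1}$.
\end{definition}

The second clause is automatic if the inequality is strict, as it is in \citet{cmo}. It is not printed in \citet{rm}, but their proof needs it: they use the inequality to conclude that no overlap lies between the values of two neighbours. Example \ref{x:tie} shows that the theorem is false without it.

\begin{proposition}\label{p:overlap}
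Under the overlap hypothesis, any two neighbours lie in a common set of the kerneled cover.
\end{proposition}
\begin{proof}
Let $p,q$ be neighbours with $f(p)\le f(q)$, and let $U_i$ be the last interval containing $f(p)$. If $f(q)\notin U_i$, then $i<N$ and $f(p)\le a_{i+1}<a_i'\le f(q)$. Since $f(q)-f(p)\le\lambda$, both outer inequalities are equalities, which is excluded. Hence $p,q\in V_i$ by \eqref{e:width}.
\end{proof}

\section{Convergence to the Reeb Graph}\label{s:proof}

We first bound the distance between two graphs that are images of a common space. We then build such a space from patches, and find patches in the Reeb graph and in the Mapper graph. The result is Theorem \ref{t:main}.

\subsection{Persistence Diagrams and Connected Fibres}

Let $Y$ be a finite simplicial complex, and let $\varphi:Y\to\RR$ be \emph{PL}, meaning linear on each simplex. Write $Y^I=\varphi^{-1}(I)$ for a closed, possibly unbounded, interval $I$, and write $Y^{\le s}$ and $Y^{\ge t}$ for sublevel and superlevel sets. Homology has coefficients in a field.

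The \emph{extended persistence module} in degree $k$ runs through the spaces $H_k(Y^{\le s})$ with $s$ increasing, reaches $H_k(Y)$, and continues through the spaces $H_k(Y,Y^{\ge t})$ with $t$ decreasing. It is a finite sum of interval modules. Each summand contributes a point $(b,d)$ to the diagram $\Dg(Y,\varphi)$, where $b$ and $d$ are the function values at which it appears and vanishes. The point has \emph{ordinary} type if the summand vanishes before $H_k(Y)$, \emph{relative} type if it appears after $H_k(Y)$, and \emph{extended} type otherwise.

The \emph{bottleneck distance} $d_\Delta$ between two diagrams is the least $\eta$ for which there is a partial matching, preserving degree and type, such that matched points are within $\eta$ of each other and unmatched points are within $\eta$ of the diagonal, in the sup norm. The distance between two graphs with functions is the distance between their diagrams.

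\begin{theorem}[Stability]\label{t:stability}
If $\varphi$ and $\psi$ are PL functions on a finite simplicial complex $Y$, then $d_\Delta(\Dg(Y,\varphi),\Dg(Y,\psi))\le\|\varphi-\psi\|_\infty$.
\end{theorem}

This is due to \citet{ceh}; see \citet[Theorem 2.3]{co} for this formulation.

\begin{definition}[Graph part]
The \emph{graph part} $\Gr(Y,\varphi)$ of $\Dg(Y,\varphi)$ consists of the points of degree $0$, the relative points of degree $1$, and the extended points of degree $1$ with $b>d$.
\end{definition}

If $Y$ is a graph, this is the whole diagram, apart from points on the diagonal. Indeed, there is no homology above degree $1$, and a class in $H_1$ is just a cycle. So no class of degree $1$ dies among the sublevel sets, and a nonzero class coming from both $Y^{\le b}$ and $Y^{\ge d}$ forces $b\ge d$.

\begin{proposition}\label{p:h0}
$\Gr(Y,\varphi)$ is determined by the spaces $H_0(Y^I)$ and the maps between them induced by inclusion.
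\end{proposition}
\begin{proof}
In degree $0$, the module consists of the spaces $H_0(Y^{\le s})$ and the cokernels of $H_0(Y^{\ge t})\to H_0(Y)$.

In degree $1$, the relative summands are what remains of $H_1(Y,Y^{\ge t})$ after dividing by the image of $H_1(Y)$. By the exact sequence of the pair, this quotient is naturally the kernel of $H_0(Y^{\ge t})\to H_0(Y)$.

The extended summands of degree $1$ give a basis of $H_1(Y)$. Those with $b\le s$ span the image of $H_1(Y^{\le s})$. Those with $d\ge t$ span the kernel of $H_1(Y)\to H_1(Y,Y^{\ge t})$, which is the image of $H_1(Y^{\ge t})$. So the number with $b>s$ and $d<t$ is the codimension of the sum of these two images. For $t<s$, the Mayer--Vietoris sequence shows that this number is
\[
  \dim\ker\bigl(H_0(Y^{[t,s]})\to H_0(Y^{\le s})\oplus H_0(Y^{\ge t})\bigr).
\]
By inclusion--exclusion, these counts give the multiplicity of every point with $b>d$.
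\end{proof}

\begin{proposition}\label{p:common}
Let $(G,\varphi)$ and $(G',\varphi')$ be finite graphs with PL functions. Let $Z$ be a finite simplicial complex, and let $\alpha:Z\to G$ and $\alpha':Z\to G'$ be continuous surjections with connected fibres such that $\varphi\alpha$ and $\varphi'\alpha'$ are PL. Then
\[
  d_\Delta(G,G')\le\|\varphi\alpha-\varphi'\alpha'\|_\infty .
\]
\end{proposition}
\begin{proof}
The preimage under $\alpha$ of a compact connected set $C$ is connected. Otherwise it would split into two disjoint nonempty compact sets, each a union of fibres, and their images would split $C$. Hence $\alpha$ induces a bijection between the components of the polyhedra $\alpha^{-1}(G^I)$ and $G^I$, compatibly with inclusions of intervals. By Proposition \ref{p:h0}, $\Gr(Z,\varphi\alpha)=\Gr(G,\varphi)$. The same holds for $\alpha'$.

Let $\eta=\|\varphi\alpha-\varphi'\alpha'\|_\infty$. Take the matching between $\Dg(Z,\varphi\alpha)$ and $\Dg(Z,\varphi'\alpha')$ given by Theorem \ref{t:stability}, and delete all points outside the graph parts. A remaining point loses its partner only if both are extended of degree $1$, with $b>d$ for the point and $b\le d$ for the partner. The segment between them then meets the diagonal, so the point is within $\eta$ of the diagonal and may be left unmatched.
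\end{proof}

\subsection{Patch Covers}\label{s:patch}

\begin{definition}[Patch cover]
Let $(G,\varphi)$ be a finite graph with a PL function. A \emph{patch cover with error $\eta$} is a family $(G_p)_{p\in\XX_n}$ of compact connected subsets of $G$ such that:
\begin{enumerate}
  \item[(P1)] $G_p\cap G_q\ne\emptyset$ whenever $p$ and $q$ are neighbours;
  \item[(P2)] for every $y\in G$, the set $\{p : y\in G_p\}$ is $\delta$-connected;
  \item[(P3)] $|\varphi(y)-f(p)|\le\eta$ whenever $y\in G_p$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{p:pair}
If $(G,\varphi)$ and $(G',\varphi')$ have patch covers with errors $\eta$ and $\eta'$, then $d_\Delta(G,G')\le\eta+\eta'$.
\end{proposition}
\begin{proof}
Let $Z=\bigcup_p G_p\times G'_p$, with projections $\alpha$ and $\alpha'$. The fibre of $\alpha$ over $y$ is a copy of
\[
  \bigcup\{G'_p : y\in G_p\}.
\]
This is nonempty and connected, by (P2) for $G$ and (P1) for $G'$. By symmetry, so are the fibres of $\alpha'$. By (P3), $|\varphi\alpha-\varphi'\alpha'|\le\eta+\eta'$ on $Z$.

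It remains to triangulate $Z$. A compact connected subset of a graph meets each edge in at most two closed intervals, so after subdividing, both graphs are simplicial and every patch is a subgraph. Then $Z$ is a union of vertices, segments and rectangles of $G\times G'$. Cutting each rectangle along a diagonal makes both functions PL, and Proposition \ref{p:common} applies.
\end{proof}

\subsection{Patches in the Reeb Graph}

Let $\rch$ be the reach of $X$, so that every point at distance less than $\rch$ from $X$ has a unique nearest point in $X$. By compactness, that nearest point varies continuously. Let $d_H$ denote Hausdorff distance.

\begin{proposition}\label{p:reeb}
If $4d_H(X,\XX_n)\le\delta<2\,\rch$, then $(R_f(X),f)$ has a patch cover with error $\omega(3\delta/4)$.
\end{proposition}
\begin{proof}
Let $A_p=\{x\in X:\|x-p\|\le3\delta/4\}$ and $R_p=\pi(A_p)$. The sets $R_p$ are compact and satisfy (P3).

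Let $x\in X$ be within $\delta$ of $p$, and let $c$ be the midpoint of the segment $[p,x]$. Each point $z$ of the segment is within $\delta/2$ of $X$, so it has a unique nearest point $\nu(z)\in X$, and
\[
  \|\nu(z)-c\|\le\min\{\|z-p\|,\|z-x\|\}+\|z-c\|=\tfrac12\|p-x\| .
\]
Thus $\nu$ traces a path in $X$ from $p$ to $x$ inside the ball with diameter $[p,x]$. If $x\in A_p$, this path stays in $A_p$, so $A_p$ and $R_p$ are connected. If $x$ is a neighbour $q\neq p$, the path meets the hyperplane bisecting $[p,q]$. By Pythagoras, it does so within $\delta/\sqrt2<3\delta/4$ of both $p$ and $q$. This proves (P1).

For (P2), let $P(x)=\{p:x\in A_p\}$ for $x\in X$. Some sample is within $\delta/4$ of $x$. It belongs to $P(x)$ and is a neighbour of every member, so $P(x)$ is $\delta$-connected. Now let $y\in R_f(X)$ and $F=\pi^{-1}(y)$, so that $\{p:y\in R_p\}=\bigcup_{x\in F}P(x)$. Suppose this set splits into two nonempty parts with no neighbours across the split. Then each $P(x)$ with $x\in F$ lies in one part. The unions of the sets $A_p\cap F$ over the two parts are therefore disjoint, nonempty and closed, and they cover $F$. This is impossible because $F$ is connected.
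\end{proof}

\subsection{Convergence of Density-Based Mapper}\label{s:main}

\begin{proposition}\label{p:mapper}
If any two neighbours lie in a common set of $\cV$, then $(\M,\bar f)$ has a patch cover with error $r$.
\end{proposition}
\begin{proof}
For a cluster $v$, let the star $S_v$ consist of the vertex $v$ and the nearer closed half of each edge at $v$. Let
\[
  \M_p=\bigcup_{v\ni p}S_v .
\]
This set is compact, and it is connected because the clusters containing $p$ are pairwise adjacent. Two neighbours lie in a common $V_i$, hence in a common cluster, which gives (P1).

A point $y\in\M$ either lies in a single star $S_v$, or is the midpoint of an edge $vw$ and lies only in $S_v$ and $S_w$. Accordingly, $\{p:y\in\M_p\}$ is either the cluster $v$ or the union of the two intersecting clusters $v$ and $w$. This gives (P2).

Finally, $|\bar f(v)-f(p)|\le r/2$ whenever $p\in v$. Adjacent clusters share a sample, so $\bar f$ changes by at most $r$ along an edge, and by at most $r/2$ along half an edge. Hence $|\bar f-f(p)|\le r$ on $\M_p$, which is (P3).
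\end{proof}

\begin{theorem}\label{t:main}
Let $X\subset\RR^D$ be compact, let $f:X\to\RR$ be of Morse type, and let $\XX_n\subset X$ be finite, with $4d_H(X,\XX_n)\le\delta<2\,\rch$. Let $\cV$ be a finite family of subsets of $X$, of resolution $r$, such that any two neighbours lie in a common set of $\cV$. Then
\[
  d_\Delta(R_f(X),\M)\le r+\omega(3\delta/4).
\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{p:pair} to the patch covers of Propositions \ref{p:reeb} and \ref{p:mapper}.
\end{proof}

\begin{corollary}[The theorem of Ruscitti and McInnes]\label{c:rm}
Let $X\subset\RR^D$ be a compact manifold with positive reach $\rch$ and convexity radius $\mathrm{conv}$. Let $f$ be of Morse type, and let $\M$ be the single-linkage Mapper graph of a sample $\XX_n\subset X$ for a kerneled cover of resolution $r$. Suppose that
\begin{enumerate}
  \item $\delta\le\frac14\min\{\rch,\mathrm{conv}\}$;
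  \item the overlap hypothesis holds;
  \item $4d_H(X,\XX_n)\le\delta$.
\end{enumerate}
Then $d_\Delta(R_f(X),\M)\le r+2\omega(\delta)$.
\end{corollary}
\begin{proof}
By Proposition \ref{p:overlap}, Theorem \ref{t:main} applies, and $\omega(3\delta/4)\le2\omega(\delta)$.
\end{proof}

The original statement has the further assumption $\omega(\delta)\le\frac12e_{\min}$, which we do not need.

\begin{remark}
Proposition \ref{p:mapper} uses only two facts about the edges of $\M$: adjacent clusters share a sample, and the clusters containing a given sample span a connected subgraph. The bound therefore also holds if we draw a parallel edge for every shared sample. It holds too if we join only clusters of consecutive sets, as the algorithm in \citet[\S3]{rm} does, provided that each sample lies in a consecutive run of the sets $V_i$. This is the case when only consecutive sets meet, as in their convergence analysis. It is also the case when the kernel at each $x$ is a non-increasing function of $|f(x)-m_i|$, as their square and Gaussian kernels are.
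\end{remark}

\section{Examples}\label{s:examples}

The proof above does not depend on this section. The first example justifies the conventions of Section \ref{s:covers}.

\begin{example}[The boundary case]\label{x:tie}
Let $X\subset\RR^3$ be the sphere of radius $T$ about the origin, where $T-\frac12$ is a large integer, and let $z$ be the height function. Take $\delta=1$ and a sample with $d_H(X,\XX_n)\le1/4$ whose points avoid the poles and lie on distinct meridians. There is a homeomorphism $\Phi$ of $X$ that changes heights by at most $1/2$ and moves each sample $p$ to height $\lfloor z(p)+\frac12\rfloor$. To construct it, reparametrise the meridian of each sample piecewise linearly in height, and interpolate to the identity across a thin lune.

Let $f=z\circ\Phi$. This function is of Morse type, its only critical values are $\pm T$, and $\omega(1)\le2$. Use the pullback cover of the intervals $(3i,3i+4)$, so that $r=4$, $g=1/4$ and $\lambda=gr=1$. The values of $f$ at neighbours differ by at most $gr$, as the printed hypothesis requires. However, all sample values are integers and no overlap contains an integer. So $\M$ has no edges, and its diagram lies on the diagonal. The diagram of $R_f(X)$ is the single point $(-T,T)$. Thus $d_\Delta(R_f(X),\M)=T$, whereas $r+2\omega(\delta)\le8$.
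\end{example}

\begin{remark}
The same sphere separates the two uses of the letter $r$. Widen one set to $f^{-1}(3i-1,3i+5)$. The resolution of $\cV$ becomes $6$, and neighbouring values differ by strictly less than $6g$. Yet all edges of $\M$ lie within three consecutive slices, so the distance is at least $T-3$. The hypothesis must therefore refer to the actual overlaps. On the other hand, the kernel $K\equiv1$ makes $\bar f$ constant, so the distance is $T$ for every gomic. The conclusion must therefore refer to the resolution of $\cV$.
\end{remark}

\begin{example}[The coefficient of $r$]
Let $f$ be the height function on the unit circle. For small $\eta>0$, use the pullback cover of $(-1-\eta,\eta)$ and $(-\eta,1+\eta)$, with $\delta=\eta$ and a sufficiently dense, evenly spaced sample. Then $r=1+\eta$ and $\M$ is a single edge. The extended point $(1,-1)$ of degree $1$ in the diagram of the circle must stay unmatched, so $d_\Delta(R_f(X),\M)\ge1$. Letting $\eta\to0$ shows that $r$ cannot be replaced by $cr$ in Corollary \ref{c:rm} for any $c<1$.
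\end{example}

\section{Conclusions and Future Research}

\subsection{Conclusions}

Mapper is close to the Reeb graph because both graphs have patch covers indexed by the same sample. This observation proves the theorem of \citet{rm}, with its false boundary case removed, and strengthens it in three ways:
\begin{enumerate}
  \item The sampling term $2\omega(\delta)$ becomes $\omega(3\delta/4)$.
  \item The space need not be a manifold, the convexity radius and $e_{\min}$ play no role, and $\delta<2\,\rch$ suffices.
  \item The cover need not come from a kernel, and any number of its sets may meet.
\end{enumerate}

\subsection{Future Research}

Proposition \ref{p:mapper} relies on clusters being $\delta$-connected and on neighbours sharing a cluster. Algorithms such as DBSCAN and HDBSCAN may discard samples as noise or separate neighbours, so our theorem does not cover them. It would be useful to find sampling conditions under which their output still has a patch cover, perhaps with a neighbour relation whose scale varies with the density.

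\end{document}
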